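# How Many Cones Does Generalized DWD Need? A Tight Lower Bound for Second-Order-Cone Formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance weighted discrimination (DWD) was introduced as a second-order-cone program (SOCP). Wang and Zou (2015) solved the generalized DWD, which has an arbitrary exponent $q>0$, by majorization-minimization, and left open whether SOCP can be extended to it. We determine how far such an extension can go. For $n$ observations with a nonsingular kernel matrix, the smallest SOCP that reproduces the DWD objective within $\varepsilon$ has size of order
$$
n\cdot\min_{a,b\ge1}\Big\{\log(a+b)+\log\log\Big(e+\frac{|q-a/b|}{\varepsilon}\Big)\Big\},
$$
where $a,b$ are integers. The constants are uniform in $n$, in small $\varepsilon$, and in $q$ on compact subsets of $(0,\infty)$. For almost every $q$ the order is $n\log\log(1/\varepsilon)$. Our main contribution is the lower bound, which shows that sharing cones among observations saves at most a constant factor. A similar bound holds when the SOCP is only required to return accurate fitted values. In contrast, the logarithmic loss, which arises as $q\to0$, needs only $O(n+\log\log(1/\varepsilon))$ cones on a fixed range of margins.

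## 1 Introduction

A margin-based classifier is trained on pairs $(\boldsymbol x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i=1,\dots,n$, by choosing a function $f$ whose margins $y_if(\boldsymbol x_i)$ are large. Distance weighted discrimination (Marron et al., 2007) does this by penalizing the reciprocals of the margins. Each reciprocal is described by one three-dimensional cone, so DWD is an SOCP. The generalized DWD (Hall et al., 2005; Wang and Zou, 2015) uses the $q$th powers of the reciprocals.

Wang and Zou (2015) gave a majorization-minimization (MM) algorithm that treats all $q>0$ alike, and Lam et al. (2018) gave an ADMM algorithm with the same scope. This scope is one of the advantages over SOCP claimed by Wang and Zou, whose Remark 3 suggests that an SOCP for $q\ne1$ may not exist. The optimization literature gives a partial answer. Rational powers have exact conic representations, and the logarithm has small approximate ones. Such constructions treat one observation at a time, so their cost is multiplied by $n$. They leave open whether a formulation that treats the observations jointly could be much smaller.

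In this paper we show that it cannot, and we find the optimal size up to constant factors. First, we prove a lower bound in which the cost of accuracy is paid $n$ times. It allows arbitrary auxiliary variables and real coefficients, and it only assumes that the *average* loss is approximated. Second, we give a matching construction, which shows how the cost depends on the rational approximations of $q$. Third, we extend the lower bound to formulations that may have the wrong objective but return nearly the right classifier.

Three examples illustrate the result. For $q=4$, the constraint $t\ge d^{-4}$ is equivalent to the existence of $v_1,v_2\ge0$ with $v_1^2\le t$, $v_2^2\le v_1$ and $v_2d\ge1$. Hence $O(n)$ cones are exact. For the loss $-\log u$, no formulation is exact. However, an average of logarithms is the logarithm of one geometric mean, so the observations can share a single approximation. For $q=\sqrt2$, our bound shows that no comparable shortcut exists: every formulation needs order $n\log\log(1/\varepsilon)$ cones.

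Section 2 reviews DWD and earlier work on conic formulations. Section 3 gives the construction, and Section 4 gives the lower bounds and the main theorems. Section 5 evaluates the optimal size in examples. All proofs are in the appendix.

## 2 Review of DWD and SOCP

### 2.1 Generalized DWD

Put $d_q=q/(q+1)$. The generalized DWD loss and its average are
$$
V_q(u)=\begin{cases}1-u,&u\le d_q,\\[2pt] \dfrac1{q+1}\Big(\dfrac{d_q}{u}\Big)^{q},&u>d_q,\end{cases}
\qquad L_n(\boldsymbol u)=\frac1n\sum_{i=1}^nV_q(u_i).\tag{2.1}
$$
For a kernel matrix $\boldsymbol K$ with columns $\boldsymbol K_i$, Wang and Zou (2015) minimize
$$
\boldsymbol C_K(\beta_0,\boldsymbol\alpha)=L_n(\boldsymbol u)+\lambda\boldsymbol\alpha^T\boldsymbol K\boldsymbol\alpha,\qquad u_i=y_i(\beta_0+\boldsymbol K_i^T\boldsymbol\alpha).\tag{2.2}
$$
The matrix $\boldsymbol K$ is nonsingular for a Gaussian kernel at distinct points. It is also nonsingular for the linear kernel at linearly independent points, which is the usual high-dimension-low-sample-size situation.

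Throughout, $Q\ge1$ is fixed and $q\in[1/Q,Q]$. The letters $c,C,C_1,\dots$ denote positive constants that depend only on $Q$.

### 2.2 SOCP formulations

The three-dimensional second-order cone is linearly isomorphic to the cone of $2\times2$ positive semidefinite matrices. We say that a function $F$ has *size* at most $m$ if
$$
F(\boldsymbol u)=\inf_{\boldsymbol z}\big\{\ell(\boldsymbol u,\boldsymbol z):\ A_j(\boldsymbol u,\boldsymbol z)\succeq0,\ j=1,\dots,m\big\}.\tag{2.3}
$$
Here $\ell$ is affine, the $A_j$ are affine maps into symmetric $2\times2$ matrices, and $\boldsymbol z$ has any finite dimension. A set has size at most $m$ if it is a projection of such a feasible set.

This definition covers every SOCP. A linear inequality costs one cone, and a second-order cone of dimension $r\ge3$ costs $r-2$. Linear equations are allowed at no cost. If $F$ is finite on an open set, they can be eliminated by reparametrizing $\boldsymbol z$, and we always do this in lower bound proofs.

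### 2.3 Earlier work

Rational powers have long been known to be representable by second-order cones (Ben-Tal and Nemirovski, 2001, Lecture 3). For coprime $a,b\ge1$, J. Wang (2024, Corollary 21), building on Morenko et al. (2013), showed that
$$
\{(x,t):x>0,\ t\ge x^{-a/b}\}\ \text{ has size at most }\lceil\log_2(a+b)\rceil.\tag{2.4}
$$
He also proved that this is optimal within a restricted class of "simple" representations. Blanco and Martínez-Antón (2023) study related representations of generalized power cones.

For irrational $q$, rounding the exponent in (2.4) gives size $O(\log(1/\varepsilon))$. Fawzi et al. (2019) approximated the logarithm with size $O(\sqrt{\log(1/\varepsilon)})$. They also describe unpublished work of Glineur (2009), who used the arithmetic-geometric mean (AGM) for this purpose.

Lower bounds for unrestricted exact representations can be obtained from algebraic degree (Gouveia et al., 2013). In particular, Fawzi and Safey El Din (2018) applied Bézout's theorem to the optimality conditions of a semidefinite program. For arithmetic circuits, Baur and Strassen (1983) used the degree of the gradient map to show that computing $\sum_iu_i^r$ takes order $n\log r$ operations. Our proof uses both ideas.

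**Remark 1.** These degree bounds concern exact representations. Uniform approximation does not preserve algebraic degree, and an error $\varepsilon$ in $L_n$ allows an error $n\varepsilon$ in the total loss, which may be large. To our knowledge, no earlier lower bound for approximating $L_n$ has the form $n$ times a quantity that diverges as $\varepsilon\to0$.

## 3 A Small SOCP for the Generalized DWD

### 3.1 The cost per observation

For $\varepsilon\ge0$ define
$$
\Phi(q,\varepsilon)=\min_{a,b\in\{1,2,\dots\}}\Big\{\log(a+b)+\log\log\Big(e+\frac{|q-a/b|}{\varepsilon}\Big)\Big\},\tag{3.1}
$$
with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. Note that $\Phi\ge\log2$. The first term pays for an exact rational power. The second pays for correcting its exponent to $q$.

### 3.2 The construction

The correction uses an approximate logarithm. The AGM formula behind the next lemma is classical (Brent, 1976; Borwein and Borwein, 1987), and its use in conic programming is due to Glineur (2009). We include a proof because we need a relative error bound.

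**Lemma 1.** *For $0<\eta\le1/4$ there is a function $\Lambda$ on $[\eta,1/\eta]$ whose hypograph has size at most $C\log\log(1/\eta)$ and which satisfies*
$$
\log s\le\Lambda(s)\le\log s+\eta|\log s|.\tag{3.2}
$$

In our construction the error of $\Lambda$ is multiplied by $|q-a/b|$. A crude logarithm therefore suffices when $q$ is close to $a/b$.

**Lemma 2.** *If $\Phi(q,\varepsilon)<\infty$, there is a function $\tilde V$ of size at most $C\Phi(q,\varepsilon)$ with $|\tilde V-V_q|\le\varepsilon$ on $\mathbb R$.*

**Remark 2.** Suppose the intercept is absorbed into the kernel and $\lambda>0$. Let $\hat f$ and $\tilde f$ be the solutions obtained with $V_q$ and $\tilde V$. Adding the strong convexity inequalities of the two objectives gives $\|\tilde f-\hat f\|_{\mathcal H_K}^2\le\varepsilon/\lambda$.

## 4 Lower Bounds for SOCP Formulations

### 4.1 Counting critical points

We replace algebraic degree by a count that survives approximation. A *well of depth $d$* of a continuous function $G$ is a compact interval $J$ such that $G\ge\min_JG+d$ at both endpoints of $J$. We call a smooth function $H$ on an open interval $U$ a *test function of degree $D$* if there is a real polynomial $P(u,g)$ of degree at most $D$ with
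$$
P(u,H'(u))=0\quad\text{and}\quad\partial_gP(u,H'(u))\neq0\qquad\text{for all }u\in U.\tag{4.1}
$$

**Lemma 3.** *Let $f$ be continuous on $U$, and let $H$ be a test function of degree $D$. Suppose that $f-H$ has $N$ disjoint wells of depth $d>4\varepsilon$ in $U$. Let $\Gamma$ be a polynomial of degree at most two. If $F$ has size $m$ and*
$$
\Big|F(\boldsymbol u)-\frac1n\sum_{i=1}^nf(u_i)-\Gamma(\boldsymbol u)\Big|\le\varepsilon\quad\text{on }U^n,
$$
*then*
$$
m\ge\frac n8\log_2\frac N{9D}.
$$

The condition on $d$ does not involve $n$. When $n\varepsilon$ is large, the approximation may destroy the local minima in the $N^n$ products of wells. The proof shows that each product still contains a critical point on a face of dimension greater than $n/2$.

### 4.2 Wells of the DWD loss

To apply Lemma 3 we need many more wells than the degree. We obtain them by Hermite–Padé interpolation. The link between polynomials on the curve $(e^t,e^{qt})$ and rational approximations of $q$ is familiar from transcendence theory; see Coman and Poletsky (2010).

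**Lemma 4.** *Let $k\ge2$ be an integer, and let $a,b$ be positive integers with $b\le2k$ and $0<|a-bq|\le1/(2k)$. There is a test function $H$ of degree $8Qk^2$ on an open interval $U\subset(1,2)$ such that $V_q-H$ has at least $k^3/4$ disjoint wells of depth*
$$
|q-a/b|\exp(-k^{C_1}).
$$

### 4.3 The optimal size

**Theorem 1.** *There are constants $c,C>0$ such that the following hold for all $n\ge1$ and $0\le\varepsilon\le c$.*

1. *Let $\Gamma$ be a convex polynomial of degree at most two. If $F$ has size $m$ and $|F-L_n-\Gamma|\le\varepsilon$ on $[1,2]^n$, then $m\ge c\,n\,\Phi(q,\varepsilon)$.*
2. *For every data set with nonsingular $\boldsymbol K$ and every $\lambda\ge0$, the smallest size of a function uniformly within $\varepsilon$ of $\boldsymbol C_K$ lies between $c\,n\,\Phi(q,\varepsilon)$ and $C\,n\,\Phi(q,\varepsilon)$.*

*When $\Phi(q,\varepsilon)=\infty$, no such function exists.*

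A practitioner needs the right classifier rather than the right objective value. In the formulation of Marron et al. (2007), the data enter the loss only through the margins. The next theorem treats any substitute for $L_n$ with this property.

**Theorem 2.** *Fix the labels, $\lambda=1/(2n)$ and $0\le\delta\le1$. Consider the linear DWD without intercept on the orthogonal designs $\boldsymbol x_i=\gamma_i\boldsymbol e_i\in\mathbb R^n$ with $1\le\gamma_i\le C$, and let $\hat{\boldsymbol\beta}$ be its solution. Let $F$ be a function of size $m$ that does not depend on the design. Suppose that, for every such design,*
$$
F(y_1\boldsymbol x_1^T\boldsymbol\beta,\dots,y_n\boldsymbol x_n^T\boldsymbol\beta)+\lambda\boldsymbol\beta^T\boldsymbol\beta
$$
*attains a finite minimum at a point $\tilde{\boldsymbol\beta}$ with $n^{-1}\sum_i(\boldsymbol x_i^T\tilde{\boldsymbol\beta}-\boldsymbol x_i^T\hat{\boldsymbol\beta})^2\le\delta^2$. Then*
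$$
m\ge n\big(c\,\Phi(q,\delta)-C\big).
$$

**Remark 3.** The proof of Theorem 1 also applies when the $A_j$ in (2.3) have arbitrary orders $r_j$. The $4m$ quadratic equations in (A.6) become $\sum_jr_j^2$ equations, and the conclusion is $\sum_jr_j^2\ge cn\Phi(q,\varepsilon)$. Thus semidefinite blocks of bounded order can improve only the constant.

## 5 Examples

Theorem 1 reduces the question to the behavior of $\Phi$.

**Lemma 5.**

1. *If $q=a/b$ in lowest terms, then $\Phi(q,0)=\log(a+b)$. If $q$ is irrational, then $\Phi(q,0)=\infty$.*
2. *For every irrational $q$, $\limsup_{\varepsilon\to0}\Phi(q,\varepsilon)/\log\log(1/\varepsilon)=1$.*
3. *For irrational $q$, the corresponding lower limit is positive if and only if there is $A\ge1$ with $|q-a/b|\ge\exp\{-(a+b)^A\}$ for all $a,b\ge1$.*
4. *For integers $L\ge1$ and $j\ge0$, $\Phi(1+2^{-L},2^{-L-j})$ is within absolute constant factors of $\min\{L,\log(2+j)\}$.*

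The condition in part 3 holds for every irrational number that is not a Liouville number. It therefore holds for all algebraic irrationals and for almost every $q$. For these exponents the optimal size has order $n\log\log(1/\varepsilon)$ as $\varepsilon\to0$, uniformly in $n$. By Remark 2, Theorem 2 is then tight in order as well.

Part 4 shows that both terms of (3.1) matter. For $q=1+2^{-L}$, the first $L$ bits of accuracy cost a bounded number of cones per observation. The next $j$ bits raise this to order $\log(2+j)$, until the exact representation becomes cheaper.

Finally, consider $-\log u=\lim_{q\to0}(u^{-q}-1)/q$. The constraint $0\le v\le(\prod_iu_i)^{1/n}$ has size $O(n)$ (Ben-Tal and Nemirovski, 2001, Lecture 3). Apply Lemma 1 with $\eta=\varepsilon$. The function
$$
\inf\Big\{-\Lambda(v):1\le v\le\Big(\prod_iu_i\Big)^{1/n}\Big\}
$$
has size $O(n+\log\log(1/\varepsilon))$ and is within $\varepsilon$ of $-n^{-1}\sum_i\log u_i$ on $[1,2]^n$. Transcendence of the loss alone therefore does not force the product form in Theorem 1. Our argument uses the derivative of the loss, which for the logarithm is rational.

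## 6 Discussion

We have determined the order of the smallest SOCP for the generalized DWD. The exponents $q=0.5,4,8$ used by Wang and Zou (2015) all admit exact formulations of size $O(n)$. For irrational exponents their doubt is justified: there is no exact formulation, and the cost of an approximate one cannot be spread over the sample. That cost grows very slowly with the accuracy.

Our bounds concern the size of a formulation, not the running time of a solver, and we have not optimized the constants. They do not apply to solvers that accept power cones directly. For a fixed design of rank much smaller than $n$, the margins lie in a proper subspace and Theorem 1 does not apply. We do not know the optimal size in that case.

## Appendix: technical proofs

### Proof of Lemma 1

For $0<\mu\le1$, let $\xi_0=1$, $\zeta_0=\mu$, and
$$
\xi_{j+1}=(\xi_j+\zeta_j)/2,\qquad\zeta_{j+1}=\sqrt{\xi_j\zeta_j}.
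$$
The common limit $\mathrm{AGM}(1,\mu)$ lies in every interval $[\zeta_j,\xi_j]$. Gauss's formula (Borwein and Borwein, 1987, Chapter 1) states that
$$
I(\mu):=\frac{\pi}{2\,\mathrm{AGM}(1,\mu)}=\int_0^\infty\frac{dt}{\sqrt{(t^2+1)(t^2+\mu^2)}}.
$$
By the substitution $t\mapsto\mu/t$, this is twice the integral over $[0,\sqrt\mu]$. On that interval $1-\mu/2\le(1+t^2)^{-1/2}\le1$. Also,
$$
2\int_0^{\sqrt\mu}\frac{dt}{\sqrt{t^2+\mu^2}}=\log\frac1\mu+2\log\big(1+\sqrt{1+\mu}\big)\in\Big[\log\frac4\mu,\ \log\frac4\mu+\frac\mu2\Big].
$$
Hence
$$
|I(\mu)-\log(4/\mu)|\le\mu\log(4/\mu),\qquad I(\mu)\le\log(4/\mu)+1/2.\tag{A.1}
$$

Let $N=2^J$ be the least power of two with $2(N+2)2^{-N/4}\le\eta^2/2$. Then $J\le C\log\log(1/\eta)$. For $s\in[\eta,1/\eta]$ put $\mu=2^{-N/2}s$, so that $2^{-N}\le\mu\le2^{-N/4}$.

The ratios $\varrho_j=\zeta_j/\xi_j$ obey $\varrho_{j+1}=2\sqrt{\varrho_j}/(1+\varrho_j)$. Consequently $\varrho_{j+1}\ge\sqrt{\varrho_j}$ and $1-\varrho_{j+1}\le(1-\varrho_j)^2$. It follows that $\varrho_J\ge1/2$ and $\varrho_{2J}\ge1-2^{-N}$, and so
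$$
I(\mu)\le\frac{\pi}{2\zeta_{2J}}\le(1+2^{1-N})I(\mu).
$$
Define $\Lambda_0(s)=\log(4\cdot2^{N/2})-\pi/(2\zeta_{2J})$. By (A.1),
$$
|\Lambda_0(s)-\log s|\le(N+2)(2^{-N/4}+2^{1-N})\le\eta^2/2.
$$

Relax each geometric mean to $\zeta_{j+1}^2\le\xi_j\zeta_j$ with $\xi_j,\zeta_j\ge0$. By induction, feasible values never exceed the true iterates, and the true iterates are feasible. One more cone describes the reciprocal of $\zeta_{2J}$. Thus the hypograph of $\Lambda_0$ has size $2J+O(1)$.

Set $\Lambda(s)=\min\{\Lambda_0(s)+\eta^2/2,\ s-1\}$, which is at least $\log s$. If $|\log s|\ge\eta$, then $\Lambda(s)-\log s\le\eta^2\le\eta|\log s|$. Otherwise $s-1-\log s\le(\log s)^2\le\eta|\log s|$. This proves (3.2). ∎

### Proof of Lemma 2

Let $(a,b)$ attain the minimum in (3.1). If $a/b\notin[1/(2Q),2Q]$, then $|q-1|\le2Q^2|q-a/b|$, so replacing $(a,b)$ by $(1,1)$ increases the expression by at most a constant. We may therefore assume $r:=a/b\in[1/(2Q),2Q]$. Write $\delta=|q-r|$.

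Let $v(x)=V_q(d_qx)$. This function is convex, is affine for $x\le1$, and equals $x^{-q}/(q+1)$ for $x\ge1$. For any $X\ge1$,
$$
v(x)=\min\{v(x_0)+v(x_1)+v(x_2)\}-v(1)-v(X),\tag{A.2}
$$
where the minimum is over $x_0\le1\le x_1\le X\le x_2$ with $x_0+x_1+x_2=x+1+X$. Indeed, every feasible triple majorizes $(x,1,X)$, and the increasing rearrangement of $(x,1,X)$ is feasible.

If $\delta=0$, then (A.2) with $X=1$ and (2.4) give an exact representation. Assume now that $\delta>0$, so $\varepsilon>0$. Put
$$
Z=e+\delta/\varepsilon,\qquad X=(16QZ)^{4Q},\qquad\eta=X^{-2Q}.
$$
By (A.2), it suffices to approximate $x^{-q}$ within $\varepsilon/4$ on $[1,X]$ and on $[X,\infty)$ separately. On the second interval we use $x^{-r}$, because
$$
|x^{-q}-x^{-r}|\le\delta x^{-1/(2Q)}\log x\le4Q\delta x^{-1/(4Q)}\le\varepsilon/4.
$$

For the first interval, let $\nu=\min(q/r,r/q)$. Then $\nu\ge1/(2Q^2)$ and $1-\nu\le Q\delta$. Take $\Lambda$ from Lemma 1, and let $\mathcal G$ be the set of pairs $(s,y)$ with $y,\ s/y\in[\eta,1/\eta]$ and
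$$
\nu\,y\Lambda(s/y)+(1-\nu)\,y\Lambda(1/y)\ge0.
$$
Multiplying the constant terms in a representation of the hypograph of $\Lambda$ by $y$ gives a representation of $w\le y\Lambda(s/y)$. Hence $\mathcal G$ has size at most $C(1+\log\log Z)$. By (3.2), $(s,s^\nu)\in\mathcal G$ for every $s\in[\eta,1/\eta]$.

Conversely, let $(s,y)\in\mathcal G$, and put $A=\nu\log(s/y)$ and $B=(1-\nu)\log(1/y)$. Then (3.2) gives
$$
A+B\ge-\eta(|A|+|B|)\ge-\eta|A+B|-2\eta|B|,
$$
so $A+B\ge-4\eta|B|$. Since $A+B=\nu\log s-\log y$, we obtain
$$
y\le s^\nu e^\Delta,\qquad\Delta:=4(1-\nu)\eta\log(1/\eta)\le4Q\delta\sqrt\eta\le\frac{\varepsilon}{8Q^2}.\tag{A.3}
$$

For $x\in[1,X]$ define
$$
\varphi(x)=\begin{cases}\inf\{y^{-r}:(x,y)\in\mathcal G\},&q<r,\\ \inf\{s:(s,y)\in\mathcal G,\ y\ge x^{-r}\},&q>r.\end{cases}
$$
The feasible pairs $(x,x^\nu)$ and $(x^{-q},x^{-r})$, respectively, show that $\varphi(x)\le x^{-q}$. By (A.3), $\varphi(x)$ is at least $x^{-q}e^{-r\Delta}$ in the first case and at least $x^{-q}e^{-\Delta/\nu}$ in the second. In both cases the error is at most $\varepsilon/4$.

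By (2.4), the total size is at most $C\{\log(a+b)+\log\log Z\}\le C\Phi(q,\varepsilon)$. ∎

### Proof of Lemma 3

We may assume $N\ge9D$.

**Step 1: smoothing.** For $\theta,\sigma>0$ and $\boldsymbol u\in U^n$, let
$$
F_{\theta,\sigma}(\boldsymbol u)=\min_{\boldsymbol z}\Big\{\ell(\boldsymbol u,\boldsymbol z)+\theta\|\boldsymbol z\|^2-\sigma\sum_{j=1}^m\log\det\big(A_j(\boldsymbol u,\boldsymbol z)+\sigma I\big)\Big\},\tag{A.4}
$$
where all $A_j+\sigma I$ are required to be positive definite. This domain is nonempty because $F(\boldsymbol u)$ is finite.

The objective has Hessian at least $2\theta I$ in $\boldsymbol z$. It tends to infinity at the boundary of its domain. Since $\log\det B\le\operatorname{tr}B$, it also tends to infinity as $\|\boldsymbol z\|\to\infty$. The minimizer $\boldsymbol z(\boldsymbol u)$ therefore exists, is unique, and is smooth by the implicit function theorem. Thus $F_{\theta,\sigma}$ is smooth and convex.

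As $\sigma\to0$, it converges pointwise to
$$
F_\theta(\boldsymbol u)=\inf_{\boldsymbol z}\{\ell+\theta\|\boldsymbol z\|^2:A_j\succeq0\text{ for all }j\}.
$$
For the upper limit, note that the barrier term is at most $-2m\sigma\log\sigma$ at any $\boldsymbol z$ feasible for (2.3). For the lower limit, note that the barrier term is always at least $-\sigma\sum_j\operatorname{tr}(A_j+\sigma I)$. Hence the minimizers stay bounded, and their limit points are feasible for (2.3).

Also, $F_\theta\downarrow F$ as $\theta\downarrow0$. Pointwise convergence of finite convex functions on an open convex set is uniform on compact subsets (Rockafellar, 1970, Theorem 10.8). We can therefore choose $\tilde F=F_{\theta,\sigma}$ arbitrarily close to $F$ on any compact subset of $U^n$.

**Step 2: many critical points.** Call a product of $n$ wells a *box*. There are $N^n$ disjoint boxes. Fix $\varepsilon'\in(\varepsilon,d/4)$ and define
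$$
\Psi(\boldsymbol u)=n\tilde F(\boldsymbol u)-n\Gamma(\boldsymbol u)-\sum_iH(u_i)-\boldsymbol\tau^T\boldsymbol u.
$$
For a suitable $\tilde F$ and all sufficiently small $\boldsymbol\tau$,
$$
\Big|\Psi(\boldsymbol u)-\sum_i(f-H)(u_i)\Big|\le n\varepsilon'\quad\text{on every box}.\tag{A.5}
$$

A *flat* of dimension $r\ge1$ is a subset of $U^n$ obtained by fixing $n-r$ coordinates at endpoints of wells. There are $\binom nr(2N)^{n-r}$ such flats. Apply Sard's theorem to the gradient map on each flat. It shows that we can choose $\boldsymbol\tau$ so that every critical point of $\Psi$ restricted to any flat is nondegenerate.

In each box choose a minimizer $\boldsymbol u^*$ of $\Psi$. Suppose exactly $j$ of its coordinates are endpoints. Then $\sum_i(f-H)(u_i^*)$ exceeds the minimum of this sum over the box by at least $jd$. By (A.5), $jd\le2n\varepsilon'$, so $j<n/2$. Thus $\boldsymbol u^*$ is a critical point on a flat of dimension greater than $n/2$. Distinct boxes give distinct points.

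**Step 3: few critical points on each flat.** Fix a flat whose set of free coordinates is $S$, with $|S|=r$. Take as unknowns $\boldsymbol u_S$, $\boldsymbol g_S$, $\boldsymbol z$ and unrestricted $2\times2$ matrices $W_1,\dots,W_m$. Consider the square system
$$
\begin{aligned}
&(A_j(\boldsymbol u,\boldsymbol z)+\sigma I)W_j=I&&(j\le m),\\
&\partial_{z_l}\ell+2\theta z_l-\sigma\sum_j\operatorname{tr}(W_j\,\partial_{z_l}A_j)=0&&(\text{all }l),\\
&g_i=n\Big\{\partial_{u_i}\ell-\sigma\sum_j\operatorname{tr}(W_j\,\partial_{u_i}A_j)-\partial_{u_i}\Gamma(\boldsymbol u)\Big\}-\tau_i&&(i\in S),\\
&P(u_i,g_i)=0&&(i\in S).
\end{aligned}\tag{A.6}
$$
The first line consists of $4m$ equations of degree at most two. The next two lines are linear, because the derivatives of $\ell$ and $A_j$ are constant. Each critical point on the flat gives a solution, with $\boldsymbol z=\boldsymbol z(\boldsymbol u)$, $W_j=(A_j+\sigma I)^{-1}$ and $g_i=H'(u_i)$.

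We claim that the Jacobian is nonsingular at this solution. Let $(\dot{\boldsymbol u},\dot{\boldsymbol g},\dot{\boldsymbol z},\dot W)$ be in its kernel.

- The first line gives $\dot W_j=-W_j\dot A_jW_j$.
- The Hessian of the objective in (A.4) with respect to $\boldsymbol z$ is invertible. The second line therefore forces $\dot{\boldsymbol z}$ to be the derivative of $\boldsymbol z(\boldsymbol u)$ in the direction $\dot{\boldsymbol u}$.
- The third line then gives $\dot{\boldsymbol g}=n\nabla^2_{SS}(\tilde F-\Gamma)\dot{\boldsymbol u}$.
- The fourth line and (4.1) give $\dot g_i=H''(u_i)\dot u_i$.

Hence $\nabla^2_{SS}\Psi\,\dot{\boldsymbol u}=0$. Nondegeneracy gives $\dot{\boldsymbol u}=0$, and the other components then vanish too.

By Bézout's theorem, the number of nonsingular solutions of a square polynomial system is at most the product of the degrees (Bochnak et al., 1998, Section 11.5). So the flat contains at most $16^mD^r$ critical points.

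Combining Steps 2 and 3, and using $D\le N$, we get
$$
N^n\le16^m\sum_{r>n/2}\binom nr(2N)^{n-r}D^r\le16^m3^n(ND)^{n/2}.
$$
Therefore $16^m\ge\{N/(9D)\}^{n/2}$. ∎

### Proof of Lemma 4

Put $\kappa=a-bq$, $M=k^3$ and $\omega(t)=(e^{\kappa t}-1)/\kappa$. For complex $|t|\le1$ we have $|\omega(t)|\le2|t|$. Call a quantity *moderate* if its absolute value is at most $\exp(k^C)$, with $C$ depending only on $Q$. Sums and products of $k^{O(1)}$ uniformly moderate quantities are moderate.

**Step 1: interpolation, uniformly in $\kappa$.** Consider the $M$ functions
$$
e^{jt}\omega(t)^l,\qquad0\le j<k^2,\quad0\le l<k,
$$
and the matrix of their derivatives of orders $0,\dots,M-1$ at $t=0$. These functions are obtained from the exponentials $e^{(j+l\kappa)t}$ by a triangular transformation with diagonal entries $\kappa^{-l}$. The determinant is therefore $\prod_{j,l}\kappa^{-l}$ times the Vandermonde determinant of the nodes $j+l\kappa$.

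For each fixed $j$, the differences between its nodes contribute $\prod_l l!\,|\kappa|^l$ in absolute value. This cancels the powers of $\kappa$. Nodes with different $j$ are at least $1/2$ apart. So the determinant has absolute value at least $2^{-M^2}$.

By Cauchy's estimate, the entries are at most $M!\,e^{k^2}2^k$ in absolute value. Cramer's rule now shows that the inverse matrix has moderate entries.

**Step 2: an oscillating polynomial.** For $0<\rho\le1/(4M)$, set
$$
T(t)=\prod_{s=1}^{M-1}(t-s\rho),\qquad\chi(t)=\frac{\omega(t)}{e^t-1}-T(t).
$$
On the closed unit disc, $|e^t-1|\ge|t|/4$. Hence $\chi$ is holomorphic there, with $|\chi|\le8+2^M$.

By Step 1, there is a real polynomial
$$
R(u,w)=\sum_{j<k^2,\ l<k}r_{jl}u^jw^l
$$
such that $\chi(t)-R(e^t,\omega(t))$ vanishes to order at least $M$ at zero. Its coefficients are moderate, uniformly in $\rho$. By the Schwarz lemma, there is a moderate $B\ge1$, independent of $\rho$, such that
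$$
|\chi(t)-R(e^t,\omega(t))|\le B|t|^M\qquad(|t|\le1).\tag{A.7}
$$
Enlarge $B$ so that $|R|$ and $|\partial_wR|$ are also at most $B$ on $[1,2]\times[-1,1]$ for every such $\rho$. Now fix
$$
\rho=\frac1{B(4M)^M},
$$
and note that $1/\rho$ is moderate. Define
$$
P_0(u,w)=w-(u-1)R(u,w),\qquad E(t)=P_0(e^t,\omega(t)).
$$
For $0<t\le M\rho$, (A.7) gives
$$
\Big|\frac{E(t)}{e^t-1}-T(t)\Big|\le B(M\rho)^M=\frac14\Big(\frac\rho4\Big)^{M-1}.
$$

Let $I_s=[(s+\frac14)\rho,(s+\frac34)\rho]$ for $s=0,\dots,M-1$. On these intervals $T$ has alternating signs and $|T|\ge(\rho/4)^{M-1}$. Consequently $E$ has alternating signs on them, and
$$
|E(t)|\ge\tfrac34(\rho/4)^M\qquad(t\in I_s).\tag{A.8}
$$

**Step 3: the test function.** Let $U=(1,e^{M\rho})$. For $u\in U$ we have $u-1\le2M\rho\le1/(2B)$. Hence $w\mapsto(u-1)R(u,w)$ is a contraction from $[-1,1]$ into $[-\frac12,\frac12]$, and $\partial_wP_0\in[\frac12,\frac32]$ on $U\times[-1,1]$. The fixed point $\tilde w(u)$ is smooth and satisfies $P_0(u,\tilde w(u))=0$.

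Define $H$ on $U$, up to an additive constant, by
$$
H'(u)=-d_q^{\,q+1}u^{-1-a/b}\big(1+\kappa\tilde w(u)\big)^{1/b}.
$$
The polynomial
$$
Y(u,g)=\kappa^{-1}\big\{u^{a+b}(-g/d_q^{\,q+1})^b-1\big\}
$$
has degree $a+2b\le7Qk$ and satisfies $Y(u,H'(u))=\tilde w(u)$. Thus $P(u,g)=P_0(u,Y(u,g))$ has degree at most $8Qk^2$ and vanishes on the graph of $H'$. On that graph $\partial_gP=\partial_wP_0\cdot\partial_gY\ne0$, because $H'\ne0$. This proves (4.1).

**Step 4: the wells.** For $u=e^t\in U$ we have $0\le\omega(t)\le1$ and
$$
V_q'(u)=-d_q^{\,q+1}u^{-1-a/b}\big(1+\kappa\omega(t)\big)^{1/b}.
$$
Apply the mean value theorem between $\tilde w(u)$ and $\omega(t)$, once to $w\mapsto(1+\kappa w)^{1/b}$ and once to $w\mapsto P_0(u,w)$. Since $-\kappa/b=q-a/b$, there are $w_1,w_2\in[-1,1]$ such that
$$
V_q'(u)-H'(u)=\Big(q-\frac ab\Big)\,\frac{d_q^{\,q+1}u^{-1-a/b}(1+\kappa w_1)^{1/b-1}}{\partial_wP_0(u,w_2)}\,E(t).
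$$
The fraction is at least a positive constant $c$. By (A.8), $(V_q-H)'$ has alternating signs on the intervals $\exp(I_s)$, with absolute value at least $c|q-a/b|(\rho/4)^M$. Each of these intervals has length at least $\rho/2$.

Whenever the sign is negative on $\exp(I_s)$ and positive on $\exp(I_{s+1})$, the convex hull of the two intervals is a well of depth $c|q-a/b|(\rho/4)^{M+1}$. These wells are disjoint, and there are at least $\lfloor(M-1)/2\rfloor\ge M/4$ of them. The result follows because $c^{-1}(4/\rho)^{M+1}$ is moderate. ∎

### Proof of Theorem 1

**Part (1).** We first show that $m\ge n/6$. Suppose not. Then the vectors $\boldsymbol v$ for which the linear parts of all the $A_j$ vanish at $(\boldsymbol v,\boldsymbol0)$ form a subspace of dimension greater than $n/2$. The function $F$ is affine along this subspace.

An extreme point $\boldsymbol v$ of its intersection with $[-\frac12,\frac12]^n$ has at least $n/2$ coordinates equal to $\pm\frac12$. Take second differences with increment $\boldsymbol v$ at $(\frac32,\dots,\frac32)$. That of $F$ is zero and that of $\Gamma$ is nonnegative, so
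$$
4\varepsilon\ge\tfrac12\{V_q(1)+V_q(2)-2V_q(\tfrac32)\}.
$$
The right side is bounded away from zero for $q\in[1/Q,Q]$. This contradicts $\varepsilon\le c$ when $c$ is small enough.

Next, let $k\ge\max(2,Q)$ be an integer. Dirichlet's theorem gives integers $a$ and $1\le b\le2k$ with $|a-bq|\le1/(2k)$. Necessarily $1\le a\le2kQ+1$. If $|q-a/b|\exp(-k^{C_1})\le4\varepsilon$, then
$$
\Phi(q,\varepsilon)\le\log(a+b)+\log\log\{e+4\exp(k^{C_1})\}\le C_2\log k.
$$
Hence, whenever $C_2\log k<\Phi(q,\varepsilon)$, we have $q\ne a/b$ and the wells of Lemma 4 have depth greater than $4\varepsilon$. Lemma 3 then gives
$$
m\ge\frac n8\log_2\frac{k}{288Q}.\tag{A.9}
$$

If $\Phi=\infty$, then (A.9) holds for all large $k$, which is impossible. If $\Phi$ is finite and exceeds a sufficiently large constant, take $k=\lfloor\exp\{\Phi/(2C_2)\}\rfloor$ to obtain $m\ge cn\Phi$. In the remaining case $\Phi$ is bounded, and $m\ge n/6$ suffices.

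**Part (2).** Substitute $\beta_0=0$ and $\boldsymbol\alpha=\boldsymbol K^{-1}\operatorname{diag}(\boldsymbol y)\boldsymbol u$. This does not increase size, and it turns $\boldsymbol C_K$ into $L_n+\Gamma$ with $\Gamma$ convex of degree at most two. Part (1) gives the lower bound.

For the upper bound, use one copy of $\tilde V$ from Lemma 2 for each observation. The penalty $\lambda\sum_i(\boldsymbol K^{1/2}\boldsymbol\alpha)_i^2$ needs at most $n$ further cones. ∎

### Proof of Theorem 2

In this proof, norms, gradients and subgradients refer to the inner product $n^{-1}\sum_iu_iv_i$.

Fix $\boldsymbol u\in[1,2]^n$, and let $\boldsymbol s=\nabla L_n(\boldsymbol u)=(V_q'(u_i))_{i\le n}$. Then $\|\boldsymbol s\|\le1$. Choose the design with $\gamma_i^2=u_i/|s_i|$, so that $1\le\gamma_i\le C$. In terms of the margins $\boldsymbol v$, the DWD objective is $L_n(\boldsymbol v)+(2n)^{-1}\sum_iv_i^2/\gamma_i^2$. Its minimizer is $\boldsymbol u$.

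Let $\tilde{\boldsymbol u}$ be the margins of $\tilde{\boldsymbol\beta}$, and put $\tilde s_i=-\tilde u_i/\gamma_i^2$. Optimality and the hypothesis give
$$
\tilde{\boldsymbol s}\in\partial F(\tilde{\boldsymbol u}),\qquad\|\tilde{\boldsymbol u}-\boldsymbol u\|\le\delta,\qquad\|\tilde{\boldsymbol s}-\boldsymbol s\|\le\delta.
$$
The function
$$
G(\boldsymbol v)=\inf_{\boldsymbol v'}\{F(\boldsymbol v')+2\|\boldsymbol v-\boldsymbol v'\|\}
$$
has size at most $m+n$. Since $\|\tilde{\boldsymbol s}\|\le2$, it is finite and $2$-Lipschitz, and $\tilde{\boldsymbol s}\in\partial G(\tilde{\boldsymbol u})$.

For a finite convex function $h$, let $e_h(\boldsymbol x)=\min_{\boldsymbol v}\{h(\boldsymbol v)+\frac12\|\boldsymbol x-\boldsymbol v\|^2\}$. This function has a $1$-Lipschitz gradient (Moreau, 1965). For $\boldsymbol p\in\partial h(\boldsymbol v)$,
$$
e_h(\boldsymbol v+\boldsymbol p)=h(\boldsymbol v)+\tfrac12\|\boldsymbol p\|^2,\qquad\nabla e_h(\boldsymbol v+\boldsymbol p)=\boldsymbol p.
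$$
Put $\boldsymbol x=\boldsymbol u+\boldsymbol s$ and $\tilde{\boldsymbol x}=\tilde{\boldsymbol u}+\tilde{\boldsymbol s}$. Then $\|\boldsymbol x-\tilde{\boldsymbol x}\|\le2\delta$, and hence $\|\nabla e_G(\boldsymbol x)-\nabla e_{L_n}(\boldsymbol x)\|\le3\delta$.

As $\boldsymbol u$ ranges over $[1,2]^n$, the point $\boldsymbol x$ ranges over a cube of diameter at most $2$. So there is a number $c_*$ with $|e_G-e_{L_n}-c_*|\le6\delta$ on this cube. Since $e_G$ is $2$-Lipschitz,
$$
\begin{aligned}
|G(\boldsymbol u)-L_n(\boldsymbol u)-c_*|&\le|G(\boldsymbol u)-G(\tilde{\boldsymbol u})|+|e_G(\tilde{\boldsymbol x})-e_G(\boldsymbol x)|+6\delta+\tfrac12\big|\|\boldsymbol s\|^2-\|\tilde{\boldsymbol s}\|^2\big|\\
&\le2\delta+4\delta+6\delta+2\delta=14\delta.
\end{aligned}
$$
If $14\delta\le c$, Theorem 1 gives $m+n\ge cn\Phi(q,14\delta)\ge cn\{\Phi(q,\delta)-2\}$. Otherwise $\Phi(q,\delta)$ is bounded, and the claim holds after enlarging $C$. ∎

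### Proof of Lemma 5

**Part (1).** This is immediate from (3.1).

**Part (2).** Taking $a=b=1$ shows that the upper limit is at most one. There are infinitely many reduced fractions $a'/b'$ with $|q-a'/b'|<b'^{-2}$. For each of them take $\varepsilon=e^{-b'}$, so that $\log\log(1/\varepsilon)=\log b'$.

If $b>b'/2$, the first term in (3.1) is at least $\log(b'/2)$. If $b\le b'/2$, then $|q-a/b|\ge1/(bb')-b'^{-2}\ge b'^{-2}$, and the second term is at least $\log(b'-2\log b')$. Both bounds are $(1-o(1))\log b'$.

**Part (3).** Assume the stated condition, and put $L=\log(1/\varepsilon)\ge2$. For each $a,b$, either $(a+b)^A\ge L/2$ or $|q-a/b|/\varepsilon\ge e^{L/2}$. Thus $\Phi(q,\varepsilon)\ge A^{-1}\log(L/2)$.

Conversely, suppose that $\Phi(q,\varepsilon)\ge c'\log\log(1/\varepsilon)$ for all $\varepsilon\le\varepsilon_0$, where $c'>0$. If $|q-a/b|\le\varepsilon_0$, take $\varepsilon=|q-a/b|$. Then $\Phi(q,\varepsilon)\le2\log(a+b)$, and hence $|q-a/b|\ge\exp\{-(a+b)^{2/c'}\}$. Increasing the exponent covers the fractions with $|q-a/b|>\varepsilon_0$.

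**Part (4).** The choices $a/b=1$ and $a/b=q$ give the upper bound. If $b\le2^{L-1}$, then $|q-a/b|\ge2^{-L}$, so the pair $(a,b)$ is no better than $(1,1)$. If $b>2^{L-1}$, then $\log(a+b)$ is at least a constant multiple of $L$. ∎

## References

Baur, W. and Strassen, V. (1983), "The complexity of partial derivatives," *Theoretical Computer Science*, 22, 317–330.

Ben-Tal, A. and Nemirovski, A. (2001), *Lectures on Modern Convex Optimization*, SIAM, Philadelphia.

Blanco, V. and Martínez-Antón, M. (2023), "On minimal extended representations of generalized power cones," arXiv:2311.10470.

Bochnak, J., Coste, M., and Roy, M.-F. (1998), *Real Algebraic Geometry*, Springer, Berlin.

Borwein, J. and Borwein, P. (1987), *Pi and the AGM*, Wiley, New York.

Brent, R. (1976), "Fast multiple-precision evaluation of elementary functions," *Journal of the ACM*, 23, 242–251.

Coman, D. and Poletsky, E. (2010), "Polynomial estimates, exponential curves and Diophantine approximation," *Mathematical Research Letters*, 17, 1125–1136.

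Fawzi, H. and Safey El Din, M. (2018), "A lower bound on the positive semidefinite rank of convex bodies," *SIAM Journal on Applied Algebra and Geometry*, 2, 126–139.

Fawzi, H., Saunderson, J., and Parrilo, P. (2019), "Semidefinite approximations of the matrix logarithm," *Foundations of Computational Mathematics*, 19, 259–296.

Glineur, F. (2009), unpublished work on quadratic approximation by the arithmetic-geometric mean iteration, as described in Section 1.2 of Fawzi et al. (2019).

Gouveia, J., Parrilo, P., and Thomas, R. (2013), "Lifts of convex sets and cone factorizations," *Mathematics of Operations Research*, 38, 248–264.

Hall, P., Marron, J.S., and Neeman, A. (2005), "Geometric representation of high dimension, low sample size data," *Journal of the Royal Statistical Society, Series B*, 67, 427–444.

Lam, X.Y., Marron, J.S., Sun, D., and Toh, K.-C. (2018), "Fast algorithms for large-scale generalized distance weighted discrimination," *Journal of Computational and Graphical Statistics*, 27, 368–379.

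Marron, J.S., Todd, M., and Ahn, J. (2007), "Distance-weighted discrimination," *Journal of the American Statistical Association*, 102, 1267–1271.

Moreau, J.-J. (1965), "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France*, 93, 273–299.

Morenko, Y., Vinel, A., Yu, Z., and Krokhmal, P. (2013), "On $p$-norm linear discrimination," *European Journal of Operational Research*, 231, 784–789.

Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton.

Wang, B. and Zou, H. (2015), "Another look at DWD: thrifty algorithm and Bayes risk consistency in RKHS," arXiv:1508.05913.

Wang, J. (2024), "Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation," arXiv:2206.05924, version of February 2024.
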